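# A CRITERION FOR EXACT TERMINATION OF MARQUARDT'S METHOD AT A GENERIC MINIMUM

Claude

*Autonomous unpublished manuscript*

**Introduction.** Each step of Marquardt's method [1] leaves one number, the damping λ, to be chosen. Levenberg [2] had proposed choosing it to minimize the next sum of squares. Marquardt objected that the best choice for one step is a bad choice for the whole run. The objection raises a question: what does the *best* sequence of dampings achieve?

When the residuals do not vanish, the method omits part of the Hessian, and the established local rate is linear. We show that at a generic nondegenerate minimum, in a sense defined below, exactly one of two things happens.

- From every nearby point, a bounded number of steps with positive λ, each lowering the sum of squares, ends *exactly* at the minimum of the nonlinear problem.
- No choice of nonnegative dampings is better than linear in the worst case.

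We give a necessary and sufficient condition for the first alternative (Theorem 5), and make it explicit for two parameters (Theorem 6). The first alternative holds at every generic minimum at which the Gauss-Newton method is linearly unstable. It holds at every generic minimum if λ may be negative so long as the damped matrix stays positive definite (Theorem 7).

These are existence theorems, since the terminating dampings depend on the unknown minimum. They determine what can be gained by the choice of λ, but do not supply a practical rule.

**Statement of problem.** Let $f:\mathbb R^k\to\mathbb R^n$ be three times continuously differentiable, with Jacobian $P(b)$. Put

$$\Phi(b)=\|Y-f(b)\|^2,\qquad A(b)=P^TP,\qquad g(b)=P^T(Y-f(b)).$$

A step with damping λ replaces $b$ by

$$T_\lambda(b)=b+\big(A(b)+\lambda C(b)\big)^{-1}g(b). \tag{1}$$

In Marquardt's scaling $C(b)$ is the diagonal part of $A(b)$. We allow any symmetric, locally Lipschitz $C(b)$ that is positive definite at the minimum, for instance $C=I$.

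Let $\hat b$ be a stationary point of Φ. Matrices written without argument are evaluated at $\hat b$. Half the Hessian of Φ there is

$$H=A+S,\qquad S=-\sum_{i=1}^n\big(Y_i-f_i(\hat b)\big)\nabla^2f_i(\hat b). \tag{2}$$

We assume throughout that $A$ and $H$ are positive definite. We call the minimum *generic* if the following also hold.

- **(G1)** $C^{-1}A$ and $C^{-1}S$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^k$.
- **(G2)** The eigenvalues of $C^{-1}S$ are simple and nonzero.

For either scaling just mentioned, these conditions hold for almost every pair $(A,S)$. Indeed, for almost every $A$ the matrix $C^{-1/2}AC^{-1/2}$ has simple eigenvalues. In its eigenbasis, for almost every $S$, the matrix $C^{-1/2}SC^{-1/2}$ has no zero entry and has simple nonzero eigenvalues.

The problem is to decide when the dampings can be chosen so that $T_{\lambda_N}\circ\cdots\circ T_{\lambda_1}(b)=\hat b$.

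**Earlier results.** For nonzero residuals, local linear convergence of (1) is classical [3, Ch. 10]. It has been extended to nonisolated solutions in [4], [5]. In these analyses a faster rate requires the term $S$ to vanish. The usual remedy is to change the step by adding an approximation to $S$, either a matrix [6] or a multiple of the identity [7]. The drawbacks of the one-step optimum in curved valleys are discussed in [8].

The closest precedents concern step lengths. On a quadratic, the gradient method terminates if its step lengths run through the reciprocal eigenvalues of the Hessian; Young [9] studies the underlying error polynomial. Alternating direction iteration [10] has a similar property when its two matrices commute. Condition (G1) excludes such commutativity for $k\ge2$.

Without commutativity, Bok and Altschuler [11] accelerate the proximal gradient method by the choice of steps alone. Their result applies to the linearization of (1) when $S$ is positive semidefinite. It needs only bounds on the problem, and gives an improved linear rate.

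Some tools are borrowed. The pattern "schedule, one new step, schedule" in Theorem 1 occurs in the silver step sizes of [11], [12]. Zero products of matrices are studied in control theory as mortality or deadbeat stabilization [13]. Raising the rank of an endpoint map, as in Theorem 2, is a standard device of controllability theory [14]. We know of no published termination criterion for (1).

**Qualitative analysis of the problem.** Use the coordinates $x=H^{1/2}(b-\hat b)$, and transform $A,S,C$ by congruence. This preserves the form of (1), as well as (G1) and (G2). Unless otherwise stated, we now have $H=I$ and the minimum is at $x=0$. Then

$$\Phi(x)=\Phi(0)+\|x\|^2+O(\|x\|^3),\qquad g(x)=-x+O(\|x\|^2). \tag{3}$$

Let $a>0$ be the least eigenvalue of $C^{-1}A$, so that $A+\lambda C$ is positive definite exactly when $\lambda>-a$. For such λ define

$$M(\lambda)=I-(A+\lambda C)^{-1}=(A+\lambda C)^{-1}(\lambda C-S). \tag{4}$$

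This matrix is symmetric, and its eigenvalues are less than 1. It extends continuously to $M(\infty)=I$. Its derivative

$$M'(\lambda)=(A+\lambda C)^{-1}C(A+\lambda C)^{-1} \tag{5}$$

is positive definite. We call λ *singular* if $M(\lambda)$ is singular, that is, if λ is an eigenvalue of $C^{-1}S$.

A *schedule* is a finite, possibly empty, sequence $(\lambda_1,\dots,\lambda_N)$. Its *product* is $W=M(\lambda_N)\cdots M(\lambda_1)$. The reversed schedule has product $W^T$. A schedule is *above* $\ell$ if all its terms exceed $\ell$. The number $\ell$ will always be greater than $-a$.

For $\lambda\ge\ell$, the least eigenvalue of $A+\lambda C$ is at least a constant times $1+|\lambda|$. The matrix $A(x)+\lambda C(x)$ differs from $A+\lambda C$ by $O((1+|\lambda|)\|x\|)$, so their inverses differ by $O(\|x\|)$. Hence, for fixed $N$,

$$T_{\lambda_N}\circ\cdots\circ T_{\lambda_1}(x)=Wx+O(\|x\|^2), \tag{6}$$

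uniformly over all $\lambda_i\ge\ell$.

We shall use (G1) in the following form.

*Spanning property.* Fix $x\ne0$ and two distinct dampings. As $W$ runs over the products of schedules of length at most $k-1$ in these dampings, the vectors $Wx$ span $\mathbb R^k$. If both dampings are nonsingular, so do the vectors $W^{-1}x$.

To see this, note that the span grows with the length until it is invariant under both matrices (4). It is then invariant under $A$ and $C$, and so under $S=I-A$. By (G1) it is the whole space.

The quantity that decides the problem is

$$y^TM(0)y=\|y\|^2-y^TA^{-1}y .$$

To leading order, the first term is the excess of $\Phi(y)$ over the minimum. The second is the reduction that the linearized model predicts for the undamped step. The difference is negative when the model promises more than is available. The following condition, for $\ell=0$, says that such a point can be reached from every direction.

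- **(O$_\ell$)** For every $x\ne0$ there is a schedule above $\ell$ such that $y=Wx$ satisfies $y^TM(\ell)y<0$.

**Theoretical basis of termination.** We first annihilate the linear term of (6). We then show that the dampings can be adjusted to remove the remainder as well.

THEOREM 1. *If* (O$_\ell$) *holds, some schedule above $\ell$ has product zero. If the schedules in* (O$_\ell$) *can be taken of length at most $L$, this one can be taken of length at most $(2L+1)(2^k-1)$.*

*Proof.* Let $X\ne0$ be the product of a schedule above $\ell$. Choose $x\neq0$ in its range, and take $W$ and $y=Wx$ from (O$_\ell$). Put $Z=WX$, and let $V$ be the range of $Z$, so that $y\in V$.

Restrict the quadratic form of $M(\lambda)$ to $V$. Its least eigenvalue is negative at $\lambda=\ell$ and positive for large λ, so it vanishes at some $\mu>\ell$. There is then a nonzero $y'\in V$ with $M(\mu)y'$ orthogonal to $V$. This means that $Z^TM(\mu)y'=0$. Consequently

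$$\operatorname{rank}\,Z^TM(\mu)Z<\operatorname{rank}Z\le\operatorname{rank}X. \tag{7}$$

The matrix on the left is again the product of a schedule above $\ell$. Starting from $X=I$, at most $k$ repetitions give rank zero. Each repetition changes a length $j$ into at most $2(j+L)+1$, which gives the bound. ∎

Call a schedule *regular at $x$* if the derivative of $Wx$ with respect to $(\lambda_1,\dots,\lambda_N)$ has rank $k$.

THEOREM 2. *Assume* (G1), *and let the eigenvalues of $C^{-1}S$ that exceed $\ell$ be simple. Suppose that a schedule above $\ell$ of length $N_0$ has product zero. Then for every $x\ne0$ there is a schedule above $\ell$, of length at most $k^2+N_0$, which is regular at $x$ and has $Wx=0$.*

*Proof.* All schedules in this proof are above $\ell$. We first find one that is regular at $x$.

Since some product vanishes, there is a singular value $\sigma>\ell$ of the damping. Let $Sv=\sigma Cv$ with $v^TCv=1$. By (4) and (5),

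$$M(\mu)^{-1}M'(\mu)=(\mu C-S)^{-1}C(A+\mu C)^{-1}.$$

Because σ is simple, it follows that

$$\lim_{\mu\to\sigma}(\mu-\sigma)M(\mu)^{-1}M'(\mu)=vz^T,\qquad z=(A+\sigma C)^{-1}Cv\ne0. \tag{8}$$

Take any schedule with invertible product $W$. Put $y=Wx\neq0$, and let $V$ be the range of the derivative of $Wx$ with respect to the dampings. Suppose that some $p\ne0$ is orthogonal to $V$.

Let $U$ be the product of $k-1$ further dampings. Both $z^TUy$ and $p^TU^{-1}v$ are rational functions of these dampings. Neither vanishes identically. Otherwise, letting dampings tend to infinity, it would vanish for all shorter schedules too, contrary to the spanning property. We may therefore choose nonsingular dampings for which both are nonzero. By (8), for a nonsingular μ near σ,

$$p^TU^{-1}M(\mu)^{-1}M'(\mu)Uy\ne0 .$$

Thus $M'(\mu)Uy$ does not lie in $M(\mu)UV$.

Extend the schedule by the dampings of $U$ and then by μ. The range of the new derivative contains both $M(\mu)UV$ and $M'(\mu)Uy$. The rank has therefore increased, at the cost of $k$ steps, and the product is still invertible. Starting from the empty schedule, we obtain a regular schedule of some length $m\le k^2$.

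Now let $G_j$ be the set of endpoints $Wx$ of schedules of length $j$ that are regular at $x$. By the submersion theorem $G_j$ is open. We claim that

$$M(\mu)G_j\subset G_{j+1}\qquad\text{for every }\mu>\ell. \tag{9}$$

This is clear if μ is nonsingular. If μ is singular, the kernel of $M(\mu)$ is spanned by a single vector $w$, and its range is $w^\perp$. Let $y\in G_j$. For small $t$, the point $y+tw$ lies in $G_j$ and has the same image as $y$ under $M(\mu)$. Since $w^TM'(\mu)w>0$, we can choose $t$ so that

$$w^TM'(\mu)(y+tw)\ne0 .$$

Append μ to a regular schedule ending at $y+tw$. The range of the new derivative contains $w^\perp$ and the vector $M'(\mu)(y+tw)$, so it is $\mathbb R^k$. This proves (9).

Apply (9) along the schedule with product zero, starting from the nonempty set $G_m$. The result is $0\in G_{m+N_0}$. ∎

THEOREM 3. *Under the hypotheses of Theorem 2, from every point of some neighborhood of $\hat b$ there are at most $k^2+N_0$ steps* (1), *with dampings above $\ell$, that end exactly at $\hat b$. If $M(\ell)$ has no eigenvalue below $-1$, they can be chosen so that each strictly decreases* Φ.

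*Proof.* Fix a unit vector $x_0$, and let $\Lambda_0$ be the schedule given for it by Theorem 2. Let $R$ be a right inverse of the derivative of $Wx_0$ at $\Lambda_0$. For $s\in\mathbb R^k$, let $W_s$ be the product of the schedule $\Lambda_0+Rs$. For a small $\rho>0$ and all $\|s\|\le\rho$, this schedule is above $\ell$ and

$$\|W_sx_0-s\|\le\rho/2 .$$

Let $\varepsilon F(s)$ be the point reached from $\varepsilon x$ by the nonlinear steps with this schedule. By (6), $F(s)=W_sx+O(\varepsilon)$. So for all unit $x$ near $x_0$ and all small $\varepsilon>0$, the continuous map $s\mapsto s-F(s)$ sends the ball $\|s\|\le\rho$ into itself. By Brouwer's theorem it has a fixed point, and there $F(s)=0$.

Finitely many such neighborhoods cover the unit sphere. This proves the first assertion, with all dampings in one compact subset of $(\ell,\infty)$.

If $M(\ell)$ has no eigenvalue below $-1$, then by (5) we have $\|M(\lambda)\|\le\theta<1$ on that subset. By (3) and (6),

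$$\Phi(T_\lambda(x))-\Phi(x)\le-(1-\theta^2)\|x\|^2+O(\|x\|^3).$$

This is negative for small $x\neq0$. We shrink the neighborhood accordingly, and stop at the first arrival at the minimum. ∎

The next theorem gives two ways to verify (O$_\ell$).

THEOREM 4. *Assume* (G1). *Then* (O$_\ell$) *holds in each of the following cases.*

(a) *The least and greatest eigenvalues of $M(\ell)$ have a negative sum.*

(b) *The greatest eigenvalue of $C$ is simple, and its eigenvector $u$ satisfies $u^TM(\ell)u<0$.*

*Proof.* In each case we find $\mu>\ell$ and an eigenvalue $m\ne0$ of $M(\mu)$ with two properties. It is larger in modulus than every eigenvalue different from it, and the form of $M(\ell)$ is negative definite on its eigenspace $E$.

In case (a), take μ slightly greater than $\ell$ and let $m$ be the least eigenvalue. For nonzero $y\in E$ we have $y^TM(\ell)y<y^TM(\mu)y<0$.

In case (b), take μ large, so that $M(\mu)$ is positive definite, and let $m$ be the greatest eigenvalue. Then $E$ is the leading eigenspace of $C+A/\mu$. It is a line, and tends to the line of $u$ as $\mu\to\infty$.

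Given $x\ne0$, the spanning property supplies a schedule above $\ell$ with $Wx$ not orthogonal to $E$. Then $m^{-j}M(\mu)^jWx$ tends to a nonzero vector of $E$. For large $j$, the vector $y=M(\mu)^jWx$ has $y^TM(\ell)y<0$. ∎

**The two alternatives.** As λ runs from $-a$ to ∞, the least eigenvalue of $M(\lambda)$ increases strictly from $-\infty$ to 1. Let $\lambda_c$ be the value at which it equals $-1$. This is the limit of stability for a constant damping. All eigenvalues are less than 1, so Theorem 4(a) shows that

$$\text{(G1) implies (O}_{\lambda_c}\text{)}. \tag{10}$$

This is why termination is compatible with descent.

THEOREM 5. *At a generic minimum exactly one of the following statements holds.*

**(F)** *There are an integer $N$ and a neighborhood of $\hat b$, from each point of which at most $N$ steps* (1) *with positive dampings end exactly at $\hat b$, every step strictly decreasing* Φ.

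**(L)** *There are $c>0$ and a unit vector $x$ with this property. For each $N\ge1$ and all sufficiently small $\varepsilon>0$, any $N$ steps* (1) *from $\varepsilon x$ with nonnegative dampings leave an error of norm at least $c^N\varepsilon$.*

*Statement* (F) *holds if and only if* (O$_0$) *holds.*

*Proof.* Every step fixes $\hat b$, so (F) and (L) exclude each other.

Suppose that (O$_0$) holds, and put $\ell=\max(0,\lambda_c)$. Then (O$_\ell$) holds, by assumption or by (10), and $M(\ell)$ has no eigenvalue below $-1$. Theorems 1–3 give (F).

Suppose that (O$_0$) fails. There is then a unit vector $x$ such that $Wx$ lies in the closed cone

$$K=\{y:\ y^TM(0)y\ge0\}$$

for every schedule of positive dampings. By continuity the same is true for nonnegative dampings.

Let $y\in K$ be a unit vector. For $0<\lambda\le\infty$ we have $y^TM(\lambda)y>0$, so $M(\lambda)y\ne0$. Also $M(0)y\ne0$, because $S$ is nonsingular. By compactness there is $c>0$ with

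$$\|M(\lambda)y\|\ge2c\|y\|\qquad(y\in K,\ 0\le\lambda\le\infty).$$

Hence $\|Wx\|\ge(2c)^N$ for every nonnegative schedule of length $N$. With (6) this gives (L). ∎

In deducing (F) from (O$_0$) we used only (G1) and the simplicity of the positive eigenvalues of $C^{-1}S$. That implication therefore allows $S$ to be singular.

We state the explicit tests in the original parameters. Let $m_1\le\dots\le m_k<1$ be the eigenvalues of $-A^{-1}S$, the error matrix of the Gauss-Newton method. They are also the eigenvalues of $M(0)$.

THEOREM 6. *At a generic minimum, each of the following conditions implies* (F).

(i) $m_1+m_k<0$.

(ii) *The least eigenvalue of $C^{-1}H$ is simple, and its eigenvector $u$ satisfies $u^THA^{-1}Hu>u^THu$.*

*If $S$ is negative definite,* (L) *holds. If $k=2$, then* (F) *holds if and only if* (i) *or* (ii) *holds.*

*Proof.* Return to the coordinates with $H=I$. Conditions (i) and (ii) become the two cases of Theorem 4 with $\ell=0$. If $S$ is negative definite, then $M(0)$ is positive definite and (O$_0$) fails.

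Let $k=2$, and suppose that neither (i) nor (ii) holds. By (G1), $C$ is not a multiple of $I$, so its leading eigenvector $u$ is determined up to a factor. Thus

$$\operatorname{tr}M(0)\ge0,\qquad u^TM(0)u\ge0 .$$

The matrix $M(0)$ is nonsingular. If it is positive definite, (O$_0$) fails, so we may assume that it is indefinite.

Measure angles from the leading eigenvector of $M(0)$, which is also that of $A$. The form of $M(0)$ is nonnegative exactly at the angles $[-\theta_0,\theta_0]$ modulo π, for some $0<\theta_0<\pi/2$. Choose the orientation and the sign of $u$ so that the angle of $u$ lies in $[0,\theta_0]$. Take as basis the unit vectors at angles $\theta_0$ and $\theta_0-\pi/2$.

In this basis the leading eigenvectors of $A$ and $C$ both lie in the closed positive quadrant. The off-diagonal entries of $A$ and $C$ are therefore nonnegative. By (4), so is that of $M(\lambda)$ for $\lambda\ge0$. The diagonal entries of $M(0)$ are $0$ and $\operatorname{tr}M(0)$, and they increase with λ.

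Every $M(\lambda)$ with $\lambda\ge0$ thus has nonnegative entries. For $x$ in the positive quadrant, every $y=Wx$ stays in that quadrant and has $y^TM(0)y\ge0$. So (O$_0$) fails. ∎

Condition (i) says that the dominant error mode of the Gauss-Newton method alternates in sign. It holds when $S$ is positive definite. It also holds whenever the spectral radius of $A^{-1}S$ is at least 1, since then $m_1\le-1$. Thus the generic minima at which damping is needed for stability all admit exact termination.

In (ii), $u$ is the long axis of the contour ellipsoids in the scaled parameters. By the Cauchy–Schwarz inequality, $(u^THA^{-1}Hu)(u^TAu)\ge(u^THu)^2$. The inequality in (ii) therefore holds as soon as $u^TSu>0$.

Alternative (L) is caused entirely by the restriction on the sign of λ.

THEOREM 7. *At every generic minimum,* (F) *holds if "positive dampings" is replaced by "dampings for which $A(b)+\lambda C(b)$ is positive definite."*

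*Proof.* By (10), Theorems 1–3 apply with $\ell=\lambda_c>-a$. Near $\hat b$, the damped matrix is positive definite for all $\lambda\ge\lambda_c$. ∎

Statement (F) also extends beyond a neighborhood. Suppose that a set $\{\Phi\le\Phi_0\}$ is compact, that $\hat b$ is its only stationary point, and that $C(b)$ is positive definite on it. For one sufficiently large λ, Taylor's formula gives

$$\Phi(T_\lambda(b))\le\Phi(b)-c'\|g(b)\|^2$$

throughout the set, with $c'>0$. Outside the neighborhood in (F), $\|g\|$ is bounded away from zero. So if (F) holds, a bounded number of descent steps leads from any point of the set exactly to $\hat b$.

**Number of steps.** We have not determined the least possible $N$, but have the following bounds.

THEOREM 8. *Let the minimum be generic.*

(a) *Fix $\ell>-a$. For almost every direction $x$ and all sufficiently small $\varepsilon>0$, at least $k$ steps with dampings $\ge\ell$ are needed to reach the minimum from $\varepsilon x$.*

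(b) *If $S$ is positive definite and $A-S$ is positive semidefinite, then* (F) *holds with $N=k^2+2^k-1$.*

(c) *If all dampings above $-a$ are allowed and descent is not required, then $k^2+(2k-1)(2^k-1)$ steps suffice from every point near $\hat b$.*

*Proof.* (a) Let $Z_j$ be the set of vectors annihilated by some product of $j$ matrices $M(\lambda)$ with $\lambda\in[\ell,\infty]$. It is semialgebraic, and $Z_0=\{0\}$.

The set $Z_{j+1}$ consists of the vectors $M(\lambda)^{-1}z$, with λ nonsingular and $z\in Z_j$, together with the preimages of $Z_j$ under finitely many matrices of rank $k-1$. Hence $\dim Z_{j+1}\le\dim Z_j+1$, and the cone $Z_{k-1}$ has measure zero. For $x\notin Z_{k-1}$, compactness bounds $\|Wx\|$ away from zero over all schedules of length less than $k$. Now apply (6).

(b) Here $M(0)$ is negative definite and has no eigenvalue below $-1$. Apply Theorems 1–3 with $\ell=0$ and $L=0$.

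(c) Let $Aw=aCw$ with $w\neq0$. If $w^Ty\ne0$, then $y^TM(\ell)y\to-\infty$ as $\ell\downarrow-a$. By the spanning property, every unit vector is carried to such a $y$ by at most $k-1$ steps with dampings 1 and 2. By compactness of the sphere and monotonicity of $M$, a single $\ell\in(-a,0)$ serves for all of them. Apply Theorems 1–3 with $L=k-1$. ∎

**Comparison with the one-step optimum.** Marquardt's objection to Levenberg's rule can now be given a precise local form.

THEOREM 9. *Let $M(0)$ have an eigenvalue $m>0$, with unit eigenvector $x$. Start from $\varepsilon x$, and at each step choose $\lambda\ge0$ to minimize the next value of* Φ. *For each fixed $N$, the $N$th iterate is $\varepsilon m^Nx+o(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Let $\varepsilon\to0$ and $x'\to x$. By (3) and (6),

$$\varepsilon^{-2}\big(\Phi(T_\lambda(\varepsilon x'))-\Phi(0)\big)\to\|M(\lambda)x\|^2$$

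uniformly on $0\le\lambda\le\infty$. For $\lambda>0$,

$$\|M(\lambda)x\|\ge x^TM(\lambda)x>m=\|M(0)x\|.$$

The minimizing dampings therefore tend to zero, and the next iterate is $\varepsilon(mx+o(1))$. Induction on $N$ completes the proof. ∎

Consider a generic minimum at which $S$ is indefinite and the Gauss-Newton method is linearly unstable. By Theorem 9, the one-step optimum is no better than linear in the worst case. By Theorem 6, the best sequence of descent steps terminates from every nearby point.

**Construction of schedules.** When (O$_0$) holds at a generic minimum, the schedule of Theorem 1 with $\ell=\max(0,\lambda_c)$ depends only on $A$, $S$ and $C$. If it is repeated cyclically from any nearby point, every step before arrival at the minimum decreases Φ. By (6), each cycle takes an error $e$ to one of norm $O(\|e\|^2)$. Only the further steps and adjustments of Theorems 2 and 3 depend on the starting point.

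In a small example the terminating dampings can be written down. Take

$$f(b)=\Big(b_1+\tfrac12b_2,\ \tfrac{\sqrt3}{2}b_2,\ b_1^2\Big),\qquad Y=(0,0,-6),$$

with Marquardt's scaling. Then

$$\Phi=b_1^2+b_1b_2+b_2^2+(b_1^2+6)^2,\qquad \hat b=0,\qquad A=\begin{pmatrix}1&\frac12\\[2pt] \frac12&1\end{pmatrix},\qquad S=\begin{pmatrix}12&0\\0&0\end{pmatrix}.$$

The Gauss-Newton error matrix has eigenvalues $0$ and $-16$. The best constant damping is $\lambda=6$, which multiplies the error by about $0.86$ per step. Although $S$ is singular, (F) holds by Theorem 4(a) and the remark after Theorem 5. For instance,

$$\big(1,-\tfrac14\big)\ \xrightarrow{\ \lambda=1\ }\ \big(-\tfrac12,0\big)\ \xrightarrow{\ \lambda=23/4\ }\ (0,0),$$

and the values of Φ are $49.8125$, $39.3125$ and $36$.

**Application to other problems.** The proofs do not use the fact that Φ is a sum of squares. They apply to (1) for any three times continuously differentiable Φ with a nondegenerate minimum. One takes $g=-\frac12\nabla\Phi$, lets $A(b)$ be any locally Lipschitz positive definite substitute for half the Hessian, and defines $S=H-A$. Theorems 5–7 then hold under (G1) and (G2) as before.

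**Conclusion.** At a generic minimum, the best choice of nonnegative dampings either ends the computation in boundedly many descent steps or is limited to a linear worst-case rate. Condition (O$_0$) decides between the two. The second case disappears when negative dampings are admitted. The main question left open is whether the exponential bounds of Theorem 8 can be replaced by polynomials in $k$.
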